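# The Price of Nesting in Global PAC Bounds for Learning Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Discrete Time Markov Chain (DTMC) learned from observations is useful for verification only if it gives temporal properties nearly the right probabilities. Bazille, Genest, Jegourel and Sun showed that this can be guaranteed for the path formulas of CTL when the support of the chain is known, and that it cannot be guaranteed for all of LTL. A path formula of CTL applies one temporal operator to sets of states, which leaves open what happens when operators are nested.

We determine the cost of nesting for chains with $m$ states and known support, at accuracy $\varepsilon\le 1/8$ and error probability $\delta\le 1/4$. Depth two is still tractable: for all formulas with at most $u\ge1$ untils, it suffices to see each transition $O(m^4u\,\varepsilon^{-2}\log(m/\delta))$ times, whatever the conditioning of the chain. At depth three, a single formula with $O(m^2)$ operators requires $\Omega(4^m\varepsilon^{-2})$ observations on almost uniform cliques. For the set of all formulas of depth $d\ge2$, on chains with $m\ge8$ states and all entries at least $1/(2m)$, the optimal number of observations is of order $\exp_{d-2}((m\pm O(1))!)\,\varepsilon^{-2}\log(1/\delta)$, where $\exp_j$ is a tower of $j$ exponentials. A tower of height $d-O(1)$ is necessary on every strongly connected support other than a cycle.

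## 1 Introduction

The transition probabilities of a DTMC are often estimated from observations before the model is handed to a model checker. Small errors on transitions can produce large errors on properties. One therefore wants a *global* Probably Approximately Correct (PAC) bound: with confidence $1-\delta$, every property of some logic has the same probability, up to $\varepsilon$, in the system and in the model.

Bazille, Genest, Jegourel and Sun [3] studied such bounds. When the set of transitions is known, they give a stopping rule for all path formulas of CTL, governed by a quantity that they call the conditioning. Adapting an argument of [8], they also show that no stopping rule works for all of LTL.

These results are the two ends of a scale. The state formulas of CTL depend only on the support, so a path formula of CTL is an LTL formula of depth one over sets of states. Specifications, however, commonly nest path operators, as in "every request is answered before the next alarm, until shutdown". We ask how much nesting a global bound can support, and at what price.

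Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. With the support known, and omitting the dependence on $\varepsilon$ and $\delta$, our contributions are the following.

- **Polynomial bounds extend to depth two.** It suffices to see each transition a number of times that is polynomial in the number $m$ of states and linear in the number of untils. This holds for every chain, with no conditioning (Theorem 3).
- **They do not extend to depth three.** One explicit formula with $O(m^2)$ operators needs $\Omega(4^m)$ observations, even if it is known in advance and the chain is an almost uniform clique (Theorem 5).
- **Each further level costs exactly one exponential.** On chains with $m\ge 8$ and all entries at least $1/(2m)$, accuracy for all formulas of depth $d\ge2$ costs between $\exp_{d-2}((m-4)!)$ and $\exp_{d-2}((m+10)!)$ observations, up to constant factors (Theorem 1). A tower of height $d-18$ is needed on every strongly connected support other than a cycle (Theorem 6).

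Section 2 gives the background and Section 3 discusses related work. Section 4 states the problem and the main theorem. Section 5 proves an upper bound for every depth, Section 6 treats depth two, and Section 7 proves the lower bounds from depth three on. We discuss the results in Section 8 and conclude in Section 9.

## 2 Background

A DTMC consists of a set $S$ of $m\ge2$ states, an initial state $s_0$ and a stochastic matrix $A$. Its *support* is the graph of the transitions $(i,j)$ with $A(i,j)>0$. All states are assumed reachable from $s_0$. For a run $\omega=\omega_0\omega_1\cdots$, we write $\omega^n$ for the suffix starting at position $n$.

### 2.1 Temporal depth

**Definition 1.** Formulas are given by
$$\varphi::=P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\qquad(P\subseteq S),$$
with the usual LTL semantics. The *depth* of a formula is the largest number of nested operators $\mathbf X$ and $\mathbf U$. We denote by $\Psi_d$ the set of formulas of depth at most $d$. We denote by $\Psi_{2,u}$ the set of formulas of $\Psi_2$ with at most $u$ distinct subformulas of depth two of the form $\psi\,\mathbf U\,\psi'$.

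On a fixed support, every path formula of CTL is equivalent to a formula of $\Psi_1\subseteq\Psi_{2,0}$. As in [3], $\gamma(A,\varphi)$ is the probability that a run from $s_0$ satisfies $\varphi$, and
$$\mathcal D_\Psi(A,A')=\sup_{\varphi\in\Psi}|\gamma(A,\varphi)-\gamma(A',\varphi)|.$$
For matrices with the same support, $\mathrm{rel}(A,A')$ is the least $\eta$ such that $A\le(1+\eta)A'$ and $A'\le(1+\eta)A$ entrywise.

### 2.2 Three classical tools

**Fact 1 (exit probabilities).** *Let $Q,Q'$ be stochastic matrices on $N$ states whose corresponding entries are within a factor $e^\kappa$. Fix a set $C$ and a starting state in $C$. The probability that the first state outside $C$ is a given state differs between $Q$ and $Q'$ by a factor at most $e^{2N\kappa}$. So does the probability of never leaving $C$.*

When every state of $C$ can leave $C$, this follows from the formula of Freidlin and Wentzell ([10], see [5, Theorem 3]). That formula writes an exit probability as a quotient of two polynomials of degree $|C|$ in the entries, with nonnegative coefficients. In general, one treats the states that cannot leave $C$ as additional exits.

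**Fact 2 (change of measure, [12, Lemma 1 and the following remark]).** *Consider a procedure that repeatedly chooses a state, observes a random successor, and stops after an almost surely finite number $T$ of observations. Let $A,A'$ have the same support and let $\delta\le1/2$. If some outcome has probability at least $1-\delta$ under $A$ and at most $\delta$ under $A'$, then*
$$\mathbb E^A[T]\cdot\max_i\mathrm{KL}\big(A(i,\cdot)\,\|\,A'(i,\cdot)\big)\ge\ln\frac1{2.4\,\delta}.$$

**Fact 3 (regular events, see [2, Chapter 10]).** *Fix a support and an $\omega$-regular event $E$. There are a stopping time $T_E$ and a function of the run up to $T_E$ that equals the indicator of $E$ almost surely, for every $A$ with this support. The tails of $T_E$ are exponential, locally uniformly in $A$.*

Here $T_E$ is the time at which the product with a deterministic Rabin automaton enters a bottom component. Consequently the probability of $E$ can be differentiated in $A$ path by path, and whether it is positive depends only on the support.

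## 3 Related work

The closest work is [3], whose problem and notation we adopt. Daca et al. [8] show that the LTL distance between two chains cannot be estimated from simulations, whereas the distance for the fragment LTL(**FG**,**GF**) can. The negative results of [3,8] use formulas of unbounded depth. We know of no earlier bounds that locate the cost of a given depth.

Relative perturbation bounds are classical for stationary distributions [14,19] and for parity objectives [5]. They apply to LTL through a product with a deterministic automaton, and their constants grow with the size of that product. PAC algorithms such as [16] also work on a product with an automaton. Deterministic automata can be doubly exponential in the formula already at depth two [1]. Theorem 3 replaces this dependence by the square root of the number of untils. By comparison, classical LTL model checking is already PSPACE-complete at depth two [9].

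Our lower bounds are instances of the coin problem, which asks how small a bias a restricted device can detect. It has been studied for finite automata [11], branching programs [4] and circuits [6].

We borrow several ideas. The types of Section 5 are a variant of the characteristic patterns of Kučera and Strejček [13]. Refining a chain by information about its future is the method of Courcoubetis and Yannakakis [7]. The derivative formula of Section 6 is an analogue of Russo's formula [17], and the square root arises as in the inequality of O'Donnell and Servedio for decision trees [15]. Races between rare patterns go back to finite-memory testing [11], the words of Section 7.2 are variants of Zimin words, and gaining one exponential per level is in the spirit of Stockmeyer [18].

## 4 Problem statement

A *learner* knows $S$, $s_0$ and the support. It observes transitions one at a time and may reset the system to $s_0$. It stops almost surely and outputs a matrix $\hat A$. It is *correct for $\Psi$* on a class of chains if
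$$\mathbb P\big(\mathcal D_\Psi(A,\hat A)>\varepsilon\big)\le\delta$$
for every $A$ in the class. Its *cost* is the supremum over the class of the expected number of observed transitions. Throughout,
$$0<\varepsilon\le\tfrac18,\qquad 0<\delta\le\tfrac14,\qquad H=\frac1{\varepsilon^2}\ln\frac1{2.4\,\delta}.$$

Our lower bounds apply to an easier task. Consider procedures that know $\varphi$, may choose the state to sample at each step, and estimate the single number $\gamma(A,\varphi)$ within $\varepsilon$ with probability $1-\delta$. We say that $\varphi$ *requires $n$ observations* on a class if every such procedure has cost at least $n$.

Let $\mathcal C_m$ be the class of chains on $m$ states with all entries at least $1/(2m)$. These chains mix rapidly and have no rare state or transition. The class contains the uniform cliques used as benchmarks in [3].

**Theorem 1.** *There is an absolute constant $c$ such that, for all $m\ge8$ and $d\ge2$, the optimal cost $n^*$ of a learner correct for $\Psi_d$ on $\mathcal C_m$ satisfies*
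$$\frac1{1400}\exp_{d-2}\big((m-4)!\big)\,H\ \le\ n^*\ \le\ c\,\exp_{d-2}\big((m+10)!\big)\,H.$$
*The lower bound holds for a single formula without $\mathbf X$.*

The proof is completed in Section 7.4. Both directions reduce to the sensitivity of $\gamma(A,\varphi)$ to relative errors. The following example explains why the errors must be relative.

**Example 1.** Let $j,k$ be distinct successors of $i$ in an irreducible chain. The depth-two formula $\neg(i\wedge\mathbf Xk)\,\mathbf U\,(i\wedge\mathbf Xj)$ has probability $A(i,j)/(A(i,j)+A(i,k))$. If these entries are $3p/2$ and $p/2$, exchanging them moves the probability from $3/4$ to $1/4$. The divergence between the two rows is $p\ln3$. By Fact 2, $\Omega(1/p)$ observations are needed, however fast the chain mixes.

### 4.1 From stability to a stopping rule

Let $n_{ij}$ be the number of observed transitions from $i$ to $j$, and let $n_i=\sum_jn_{ij}$.

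**Lemma 1.** *Let $\Lambda\ge1$ be such that $\mathcal D_\Psi(A,A')\le\Lambda\,\mathrm{rel}(A,A')$ for all $A,A'$ with the same support. Sample until every transition of the support has been seen*
$$n_{\min}=\big\lceil8\Lambda^2\varepsilon^{-2}\ln(2m^2/\delta)\big\rceil$$
*times, using any reset policy under which this happens almost surely. Then $\hat A(i,j)=n_{ij}/n_i$ is correct for $\Psi$. On $\mathcal C_m$, without resets, the cost is $O(m^5\Lambda^2H)$.*

*Proof.* Let $\eta=\varepsilon/\Lambda\le1$ and $p=A(i,j)>0$. For every real $\lambda$, the process $\exp(\lambda n_{ij}-(e^\lambda-1)p\,n_i)$ is a nonnegative supermartingale starting at 1.

If $n_{ij}>(1+\eta)p\,n_i$, its exponent for $e^\lambda=1+\eta$ is at least $n_{ij}\big(\ln(1+\eta)-\frac\eta{1+\eta}\big)$. If $p\,n_i>(1+\eta)n_{ij}$, its exponent for $e^{-\lambda}=1+\eta$ is at least $n_{ij}(\eta-\ln(1+\eta))$. Both quantities are at least $n_{ij}\eta^2/8$. By the maximal inequality and a union bound, $\mathrm{rel}(A,\hat A)>\eta$ has probability at most $2m^2e^{-n_{\min}\eta^2/8}\le\delta$.

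On $\mathcal C_m$, two consecutive steps show a given transition with probability at least $1/(4m^2)$. Summing the waiting times over the $m^2$ transitions bounds the cost by $8m^4n_{\min}$. □

Resetting as soon as a state repeats, as in [3], is a valid policy on every support.

### 4.2 From sensitivity to a lower bound

A *tilted family* $(A_\theta)_{|\theta|\le1/2}$ starts from a matrix $A_0$ whose rows are uniform on their supports. In some of the rows, it multiplies one nonzero entry by $1+\theta$ and another by $1-\theta$.

The *tilted clique* has two distinguished states $a,b$. Every row gives probability $(1+\theta)/m$ to $a$, probability $(1-\theta)/m$ to $b$, and probability $1/m$ to each other state. It lies in $\mathcal C_m$, and its states $\omega_1,\omega_2,\dots$ are i.i.d.

**Lemma 2.** *Consider a tilted family whose modified rows have at least $k$ nonzero entries. Suppose that $\gamma(A_\Theta,\varphi)\ge3/4$ and $\gamma(A_{-\Theta},\varphi)\le1/4$ for some $0<\Theta\le1/2$. Then $\varphi$ requires $kH/(700\,\Theta^2)$ observations on $\{A_\theta:|\theta|\le\Theta\}$.*

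*Proof.* Let $\ell=\lceil1/(4\varepsilon)\rceil-1$, so that $1/(8\varepsilon)\le\ell<1/(4\varepsilon)$. Cut $[-\Theta,\Theta]$ into $\ell$ intervals of equal length $\Delta\le16\varepsilon\Theta$. Across one of them, $\gamma$ increases by at least $1/(2\ell)>2\varepsilon$. An estimator therefore distinguishes the endpoints of this interval with error probability at most $\delta$.

The divergence between corresponding rows at these endpoints is at most their $\chi^2$-divergence, which is at most $2\Delta^2/(k(1-\Theta^2))\le700\,\varepsilon^2\Theta^2/k$. Fact 2 concludes. □

## 5 Learning for formulas of bounded depth

Define
$$N_0=m,\qquad N_{j+1}=3m\cdot N_j!,\qquad\Lambda_d=\prod_{j=0}^{d-1}5N_j^2.$$

**Theorem 2.** *If $A$ and $A'$ have the same support, then $\mathcal D_{\Psi_d}(A,A')\le\Lambda_d\,\mathrm{rel}(A,A')$.*

### 5.1 Types

The *$j$-type* $t_j(\omega)$ of a run is defined by induction. Let $t_0(\omega)=\omega_0$. Let $t_{j+1}(\omega)$ consist of $\omega_0$ and the list of the distinct values among $t_j(\omega^1),t_j(\omega^2),\dots$, in order of first appearance. There are at most $e\cdot N!$ lists without repetition on $N$ symbols, so there are at most $N_j$ different $j$-types.

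**Lemma 3.** *For every $j$:*

1. *$t_j(\omega)$ is a function of $\omega_0$ and $t_j(\omega^1)$;*
2. *$t_{j+1}(\omega)$ determines $t_j(\omega)$;*
3. *$t_j(\omega)$ determines which formulas of $\Psi_j$ hold on $\omega$.*

*Proof.* Items 1 and 3 are clear for $j=0$. Item 1 implies item 2, since the list in $t_{j+1}(\omega)$ starts with $t_j(\omega^1)$. That list is obtained from the list in $t_{j+1}(\omega^1)$ by moving or adding $t_j(\omega^1)$ to the front. Together with item 2, this gives item 1 for $j+1$.

Let $\psi,\psi'\in\Psi_j$. The formula $\mathbf X\psi$ is decided by $t_j(\omega^1)$. The formula $\psi\,\mathbf U\,\psi'$ holds iff some position satisfies $\neg\psi\vee\psi'$ and the first such position satisfies $\psi'$. This can be read from $t_j(\omega)$ followed by the list, which gives item 3 for $j+1$. □

For a $j$-type $\tau$ with first state $x$, let $q_j(\tau)$ be the probability that a run from $x$ has type $\tau$. We discard the types with $q_j(\tau)=0$. Types are definable in LTL, so by Fact 3 the discarded set depends only on the support. Call $(\tau,\tau')$ *compatible* if $\tau$ is the type that item 1 assigns to $(x,\tau')$.

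**Lemma 4.** *The sequence $(t_j(\omega^n))_{n\ge0}$ is a Markov chain. Its matrix is*
$$Q_j(\tau,\tau')=A(x,x')\,q_j(\tau')/q_j(\tau)$$
*for compatible types with first states $x,x'$, and zero otherwise.*

*Proof.* Let $\tau_0,\dots,\tau_n$ be consecutively compatible, with first states $x_0,\dots,x_n$. By Lemma 3, these are the types at positions $0,\dots,n$ iff the run starts with $x_0\cdots x_n$ and $t_j(\omega^n)=\tau_n$. From $x_0$, this has probability
$$q_j(\tau_n)\prod_{k<n}A(x_k,x_{k+1})=q_j(\tau_0)\prod_{k<n}Q_j(\tau_k,\tau_{k+1}).\qquad\square$$

### 5.2 Proof of Theorem 2

Let $\eta=\mathrm{rel}(A,A')$, and use primes for quantities computed in $A'$. Put $\alpha_j=\max_\tau|\ln(q'_j(\tau)/q_j(\tau))|$ and $\kappa_j=\eta+2\alpha_j$. Then $\kappa_0=\eta$, and the entries of $Q_j$ and $Q'_j$ are within a factor $e^{\kappa_j}$.

Consider a $(j+1)$-type $\tau=(x,(\sigma_1,\dots,\sigma_l))$, and let $x'$ be the first state of $\sigma_1$. By the strong Markov property,
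$$q_{j+1}(\tau)=A(x,x')\,q_j(\sigma_1)\,f_1\cdots f_l.$$
Here $f_k$, for $k<l$, is the probability that $Q_j$ started at $\sigma_k$ leaves $\{\sigma_1,\dots,\sigma_k\}$ at $\sigma_{k+1}$. The factor $f_l$ is the probability that $Q_j$ started at $\sigma_l$ never leaves $\{\sigma_1,\dots,\sigma_l\}$.

Since $l\le N_j$, Fact 1 gives $\alpha_{j+1}\le\eta+\alpha_j+2N_j^2\kappa_j$. Hence
$$\kappa_{j+1}\le(3+4N_j^2)\kappa_j\le5N_j^2\kappa_j,$$
and $\alpha_d\le\Lambda_d\eta$. By Lemma 3, every $\varphi\in\Psi_d$ defines a union of $d$-types. Thus $\gamma(A',\varphi)\ge e^{-\alpha_d}\gamma(A,\varphi)\ge\gamma(A,\varphi)-\alpha_d$, and symmetrically. □

## 6 Learning for formulas of depth two

An until of depth two is a reachability property of the chain $Q_1$, which can have more than $m!$ states. Fact 1 then gives only a factorial bound. We show that reachability in $Q_1$ is much more stable than its size suggests.

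**Theorem 3.** *If $A$ and $A'$ have the same support, then for all $u\ge0$,*
$$\mathcal D_{\Psi_{2,u}}(A,A')\le7m^2\sqrt{\min(u,N_1)+2}\ \,\mathrm{rel}(A,A').$$
*In particular, the learner of Lemma 1 is correct for $\Psi_{2,u}$ with $n_{\min}=O(m^4(u+1)\varepsilon^{-2}\ln(m/\delta))$.*

In this section, "type" means 1-type and $t=t_1(\omega)$. We perturb one row at a time. Fix a state $i$ and a function $\xi:S\to[-1,1]$ with $\sum_jA(i,j)\xi(j)=0$, and multiply each $A(i,j)$ by $1+\theta\xi(j)$. A dot denotes the derivative at $\theta=0$. The *Fisher information* of a finite distribution $K$ is $\sum_\sigma\dot K(\sigma)^2/K(\sigma)$, summed over its support.

Given a set $D$ of types, a *hit* is a position $n\ge1$ with $t_1(\omega^n)\in D$. Let $h_D$ be the type at the first hit, or $\bot$ if there is none.

**Proposition 1.** *For every $D$ and $\tau$, the law of $h_D$ given $t=\tau$ has Fisher information at most $81(m+1)^2$. The same bound holds for the law of $t$.*

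### 6.1 Proof of Proposition 1

We express the derivative through the effect of inserting one random excursion from $i$ into the run. We then show that few insertions matter, however late the first hit occurs.

**Excursions.** The type $\tau$ specifies $\omega_0=x$ and $\omega_1=y$. We condition on these two states, and write $\mathbb E_\tau$ for the expectation given also $t=\tau$.

Cut the run just before each visit to $i$ at a time at least 1. This gives *pieces* $\mathbf e=(e_0,e_1,\dots)$. A piece is infinite if the run does not return to $i$, and in that case we extend the sequence with further independent excursions from $i$. Thus the pieces are independent, and $e_1,e_2,\dots$ have a common law $\nu$. A piece is *live* if all earlier pieces are finite. The run is the concatenation of the live pieces.

The law of $e_0$ does not depend on $\theta$. The law $\nu$ is multiplied by $1+\theta\xi(e)$, where $\xi(e)$ is the value of $\xi$ at the target of the first transition of $e$.

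A live piece $e_n$ is a *record after $e_k$*, for $k<n$, if it contains a state absent from $e_{k+1},\dots,e_{n-1}$. Let $R_k$ be the list of these pieces, without their indices. Almost surely, the following hold.

- **(R1)** The list $R_k$ has at most $m$ entries. If $e_k$ is live, the types of all positions in $e_0,\dots,e_k$ are determined by $e_0,\dots,e_k$ and $R_k$.
- **(R2)** A live infinite piece is a record after every earlier piece. Indeed, it contains a state from which $i$ is unreachable, and no finite piece does.
- **(R3)** Let $e_k$ be live. Deleting a piece $e_n$, $n\ge1$, that is neither $e_k$ nor a record after $e_k$ changes neither the records after $e_k$ nor the types in $e_k$. Indeed, such a piece precedes $e_k$, or is not live, or is finite and shows no new state.

**The derivative.** Let $\mathbf e+_ne$ be the sequence obtained by inserting $e$ at index $n\ge1$. If $e\sim\nu$ is independent of $\mathbf e$, then $\mathbf e+_ne$ has the same law as $\mathbf e$. Define
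$$V(\mathbf e)=\sum_{n\ge1}\nu\{e:\text{the pair }(t,h_D)\text{ differs in }\mathbf e\text{ and }\mathbf e+_ne\}.$$

Let $f$ be the indicator of $(t,h_D)=(\tau,\sigma)$ and let $J(\sigma)=\mathbb Ef$. By Fact 3, $\dot J(\sigma)$ is the expectation of $f\sum_n\xi(e_n)$, where the sum is over the live pieces that begin before the stopping time of this event. Whether $e_n$ is such a piece is determined by $e_0,\dots,e_{n-1}$. When it is not, these pieces also determine $f$. Since $\xi(e_n)$ is centered,
$$\dot J(\sigma)=\sum_{n\ge1}\mathbb E[\xi(e_n)f].$$
We have $\mathbb E[\xi(e)f(\mathbf e)]=0$ and $\mathbb E[f(\mathbf e+_ne)-f(\mathbf e)]=0$. For either sign, it follows that
$$\pm\mathbb E[\xi(e_n)f]=\mathbb E\big[(1\pm\xi(e))\,(f(\mathbf e+_ne)-f(\mathbf e))\big]\ge-2\,\mathbb P\big(f(\mathbf e)=1,\ f(\mathbf e+_ne)=0\big).$$
Summing over $n$ gives
$$|\dot J(\sigma)|\le2\,\mathbb E[fV].\tag{1}$$
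The law of $h_D$ given $t=\tau$ is $J$ normalized, so its Fisher information $I$ is the variance of $\dot J/J$ under that law. By (1) and Jensen's inequality,
$$I\le4\,\mathbb E_\tau[V^2].\tag{2}$$

**Direct insertions.** Let $e_{k^*}$ be the piece containing the first hit of $\mathbf e$, if there is one. Call an insertion *direct* if the new piece is a record after $e_0$ or after $e_{k^*}$. Let $V_0(\mathbf e)$ be the sum over $n$ of the $\nu$-measure of the direct insertions at index $n$. Then $V_0\le Z_0+Z_{k^*}$, where
$$Z_k=\sum_{n>k}\nu\{e:e\text{ is a record after }e_k\text{ in }\mathbf e+_ne\}$$
and $Z_{k^*}=0$ if there is no hit.

Condition on $e_0,\dots,e_k$ and $R_k$. In an i.i.d. sequence, the time needed to enter a set is independent of the element found there. The gaps between the indices of successive records are therefore independent geometric variables. During a gap with success probability $p$, each summand of $Z_k$ equals $p$. The contribution of this gap has mean 1 and variance $1-p$. After the last record the summands are almost surely zero, since otherwise another record would occur.

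So $Z_k$ has conditional mean at most $m$ and conditional second moment at most $m^2+m$. By (R1), the event $\{t=\tau,\ k^*=k\}$ is determined by the conditioning, and so is $\{t=\tau\}$ when $k=0$. Hence
$$\mathbb E_\tau[Z_0]\le m,\qquad\mathbb E_\tau[V_0]\le2m,\qquad\mathbb E_\tau[V_0^2]\le4(m+1)^2.\tag{3}$$

**Indirect insertions.** Call an insertion *indirect* if it is not direct but changes $(t,h_D)$. Let $V_1$ be the total measure of these insertions, so that $V\le V_0+V_1$. Call a piece *critical* in a sequence if it contains the first hit or is a record after the piece that does. A sequence has at most $m+1$ critical pieces.

By (R2) and (R3), an insertion that is not direct preserves $t$. It also leaves the old first hit, if any, a hit of the same type. An indirect insertion must therefore create a first hit that was not a hit before. By (R3), the inserted piece is critical in the new sequence.

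Now $\mathbb E[V_1^2;\,t=\tau]$ is the sum over $n,n'$ of the probability that $t=\tau$ and that two independent insertions $(n,e)$ and $(n',e')$ are each indirect for $\mathbf e$. Put $\mathbf f=\mathbf e+_ne$ and $\mathbf f'=\mathbf e+_{n'}e'$. Let $\mathbf g$ be the sequence with both insertions, with $e$ first if $n=n'$. We identify the positions of $\mathbf f$ and $\mathbf f'$ with positions of $\mathbf g$.

The piece $e'$ is not a record after $e_0$ in $\mathbf f'$, hence not in $\mathbf g$. So $t=\tau$ in all these sequences. Let $v$ and $v'$ be the first hits of $\mathbf f$ and $\mathbf f'$. We bound the contribution of $v\le v'$, distinguishing two cases.

*Case 1: the insertion of $e'$ into $\mathbf f$ is direct.* For fixed $n$, the sequence $\mathbf f$ has the law of $\mathbf e$, and its piece of index $n$ must be critical. Summing over $n'$ and integrating over $e'$ gives at most $V_0(\mathbf f)$. Summing then over $n$, the contribution is at most
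$$(m+1)\,\mathbb E[V_0;\,t=\tau]\le2m(m+1)\,\mathbb P(t=\tau).$$

*Case 2: it is not direct.* Then $v$ is a hit of $\mathbf g$, so $\mathbf g$ has a first hit $v''\le v$. We claim that $e$ is critical in $\mathbf g$. If $v''=v$, this holds because $e$ is critical in $\mathbf f$ and the records after the piece containing $v$ are unchanged. If $v''<v$, then $v''<v'$, so $v''$ is not a hit of $\mathbf f'$, and the claim follows from (R3).

Thus $e$ is critical in $\mathbf g$, and $e'$ is critical once $e$ is deleted from $\mathbf g$. A given sequence has at most $(m+1)^2$ such pairs of pieces. The sequence $\mathbf g$ has the law of $\mathbf e$, and the indices of $e,e'$ in $\mathbf g$ determine $n,n'$. The contribution is therefore at most $(m+1)^2\,\mathbb P(t=\tau)$.

The same argument with the roles exchanged covers $v'\le v$. We obtain $\mathbb E_\tau[V_1^2]\le6(m+1)^2$. With (2) and (3), this gives
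$$I\le4(2+\sqrt6)^2(m+1)^2\le81(m+1)^2.$$

Finally, let $f$ be the indicator of $t=\tau$. The proof of (1) applies with $Z_0$ in place of $V$. Since $q_1(\tau)=A(x,y)\,\mathbb Ef$, we get $|\dot q_1(\tau)/q_1(\tau)|\le1+2m$, which gives the bound for the law of $t$. □

### 6.2 Proof of Theorem 3

We evaluate $\varphi\in\Psi_{2,u}$ by revealing a few types. First reveal the types at positions 0 and 1. The second is $h_D$ with $D$ the set of all types. This decides the subformulas of depth at most one and those of the form $\mathbf X\psi$.

While some until $\psi\,\mathbf U\,\psi'$ of depth two is undecided, let $D$ be the set of types that satisfy $\neg\psi\vee\psi'$ for at least one undecided until. Reveal the next type along the run that belongs to $D$. If there is none, all the remaining untils are false and we stop. Each such step decides at least one until, and it either reveals a new type or ends the procedure. In total, at most $\min(u,N_1)+2$ values are revealed.

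By Lemma 4 and the strong Markov property, the conditional law of each value given the earlier ones is covered by Proposition 1. The logarithmic derivatives of these conditional laws are martingale differences, so their variances add. The whole transcript thus has Fisher information at most $81(m+1)^2(\min(u,N_1)+2)$.

The truth value of $\varphi$ is a function of the transcript and has variance at most $1/4$. By Cauchy–Schwarz,
$$|\dot\gamma(A,\varphi)|\le\tfrac92(m+1)\sqrt{\min(u,N_1)+2}.$$
Let $\eta=\mathrm{rel}(A,A')$. Every matrix $B$ on the segment from $A$ to $A'$ satisfies $|A'-A|\le\eta B$ entrywise. The direction $A'-A$ at $B$ is therefore $\eta$ times a sum of $m$ one-row perturbations of the above form. We integrate along the segment and use $\frac92m(m+1)\le7m^2$. □

### 6.3 Optimality of the dependence on the number of untils

By Lemma 1 and Theorem 3, learning for $\Psi_{2,u}$ costs $O(m^9(u+1)H)$ on $\mathcal C_m$. The linear dependence on $u$ is necessary.

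**Theorem 4.** *Let $8m^2\le u\le(m-2)!$. Some formula of $\Psi_{2,u}$ without $\mathbf X$ requires $uH/(1400\,m)$ observations on $\mathcal C_m$.*

For an ordering $\pi=\pi_1\cdots\pi_n$ of a set $C$ of states, we use the depth-one formula
$$o_\pi=\bigwedge_{k=1}^n\{\pi_1,\dots,\pi_{k-1}\}\,\mathbf U\,\pi_k.$$
It says that the first $n$ distinct states visited are $\pi_1,\dots,\pi_n$, in this order.

*Proof.* Take the tilted clique with $s_0=a$, and let $C=S\setminus\{a,b\}$. After position 0, the run is a sequence of i.i.d. words over $C$, each followed by a terminator $a$ or $b$. The terminators are i.i.d. and independent of the words, and each equals $a$ with probability $(1+\theta)/2$.

Say that a word *shows* $\pi$ if $o_\pi$ holds at one of its positions. The formula
$$\psi_\pi=\neg o_\pi\,\mathbf U\,\big(o_\pi\wedge(C\,\mathbf U\,a)\big)$$
says that the first word showing $\pi$ has terminator $a$. Choose $u$ orderings of $C$, let $M$ count those for which $\psi_\pi$ holds, and let $\varphi$ be the Boolean combination expressing $M>u/2$.

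Let $L$ be the number of orderings shown by a word. It is at most the number of suffixes that contain all of $C$. Reading the word backwards shows that this number, given $L\ge1$, is geometric with parameter $2/m$. By symmetry between the orderings,
$$\mathbb E[L\mid\text{the word shows }\pi]=\frac{\mathbb E[L^2]}{\mathbb E[L]}\le\mathbb E[L^2\mid L\ge1]\le\frac{m^2}2.$$
Given the words, $M$ has mean $u(1+\theta)/2$, and two formulas $\psi_\pi,\psi_{\pi'}$ are independent unless they test the same terminator. Hence
$$\mathrm{Var}(M)\le\tfrac14\cdot u\cdot\tfrac{m^2}2.$$
By Chebyshev's inequality, Lemma 2 applies with $\Theta=m\sqrt{2/u}\le1/2$ and $k=m$. □

## 7 Lower bounds from depth three on

**Theorem 5.** *For $m\ge5$, there is a formula of depth three without $\mathbf X$, with $O(m^2)$ operators and $\binom{m-2}2+3$ distinct untils, that requires $m\,4^{m-4}H/700$ observations on $\mathcal C_m$.*

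**Theorem 6.**

1. *For $m\ge8$ and $d\ge3$, some formula of $\Psi_d$ without $\mathbf X$ requires $\exp_{d-2}((m-4)!)\,H/1400$ observations on $\mathcal C_m$.*
2. *Fix a strongly connected support in which some state has two successors. For $d\ge19$, some formula of $\Psi_d$ requires $\exp_{d-18}(5)\,H/1400$ observations on the chains with this support whose nonzero entries are at least $1/(2m)$.*

Both theorems use formulas that extract independent biased coins from a run. Theorem 5 uses one coin with a greatly amplified bias, and Theorem 6 uses very many coins.

### 7.1 Sources

Fix a tilted family and put $\rho=(1+\theta)/(1-\theta)$. A pair of positive functions of $\theta$ has *strength $r$* if their ratio is at least $\rho^r$ for $\theta\ge0$ and at most $\rho^r$ for $\theta\le0$. A *stuttering* of a sequence repeats each term a finite, positive number of times. These numbers may be arbitrary.

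**Definition 2.** A *source* of width $K$ and strength $r$ is a family of mutually exclusive formulas $\lambda_z$, indexed by the labels $z\in\{1,\dots,K\}\times\{+,-\}$, with the following property. Give label $z$ to the positions satisfying $\lambda_z$, and skip the unlabelled positions. Under each $A_\theta$, the resulting sequence is almost surely a stuttering of an i.i.d. sequence. Its law $\mu_\theta$ has full support, and each pair $(\mu_\theta(k,+),\mu_\theta(k,-))$ has strength $r$. The *depth* of the source is the largest depth of its formulas.

Dropping some pairs from a source leaves a source. The *$k$-th race* of a source is the formula $\neg\lambda_{(k,-)}\,\mathbf U\,\lambda_{(k,+)}$. It reads the sign of the first label with index $k$, which stuttering does not affect.

Given the indices of the i.i.d. sequence, the signs are independent. The $K$ races are therefore independent, and the $k$-th has odds $\mu_\theta(k,+)/\mu_\theta(k,-)$.

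**Lemma 5.** *If there is a source of depth at most $d-1$, width $K\ge16$ and strength 1, then the majority of its races is a formula of $\Psi_d$ that requires $KH/1400$ observations on the tilted family.*

*Proof.* Let $\Theta=2/\sqrt K$. The number of races that hold has variance at most $K/4$. Its mean is at least $K/2+\sqrt K$ at $\theta=\Theta$ and at most $K/2-\sqrt K$ at $\theta=-\Theta$. Apply Chebyshev's inequality, then Lemma 2 with $k=2$. □

The next lemma constructs sources. It labels suffixes of blocks, so that a formula never has to find the beginning of a block.

**Lemma 6.** *Let $Y$ be an i.i.d. sequence over a finite alphabet $\Sigma$, with a law $\mu_\theta$ of full support. Let $a,b,\#$ be distinct letters such that $(\mu_\theta(a),\mu_\theta(b))$ has strength 1. Let $W_1^+,\dots,W_K^+$ be nonempty sets of words over $\Sigma\setminus\{b,\#\}$ such that:*

- *each word contains at least $r\ge1$ occurrences of $a$;*
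- *for $k\ne l$, no word of $W_k^+$ is a suffix of a word of $W_l^+$.*

*Let $W_k^-$ be obtained from $W_k^+$ by replacing every $a$ with $b$. Give position $n$ the label $(k,\pm)$ when $Y_nY_{n+1}\cdots$ begins with a word of $W_k^\pm$ followed by $\#$. Then the labels have the property of Definition 2, with width $K$ and strength $r$.*

*Proof.* Cut $Y$ after each $\#$ into i.i.d. blocks. Two labelled positions of one block give two words, one a suffix of the other. Their signs agree, because a positive word contains $a$ and no $b$, while a negative word contains $b$ and no $a$. Their indices then agree by hypothesis. So each block carries at most one label, and the labelled blocks give an i.i.d. sequence of labels.

A block has label $(k,\pm)$ iff it ends with $w\#$ for some $w\in W_k^\pm$ that has no proper suffix in $W_k^\pm$. These events are disjoint. The probability of each is the product of the probabilities of the letters of $w$. Replacing $a$ by $b$ is a bijection between these minimal words for the two signs. It divides the product by $(\mu_\theta(a)/\mu_\theta(b))^n$, where $n\ge r$ is the number of occurrences of $a$. Summing over $w$ gives strength $r$. □

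### 7.2 A small formula of depth three

*Proof of Theorem 5.* Let $n=m-3$, and name the states of the tilted clique $a,b,c_1,\dots,c_n$ and $\#=s_0$. Give rank 0 to $a$ and $b$, rank $k$ to $c_k$, and rank $n+1$ to $\#$. Let $P_k$ and $P_{<k}$ be the sets of states of rank $k$ and of rank less than $k$. Define
$$\chi=\bigwedge_{0\le j<k\le n}\Big(P_k\rightarrow\big((P_{<j}\cup P_k)\,\mathbf U\,P_j\big)\Big),$$
$$\beta^+=c_n\wedge\big((\chi\wedge\neg b)\,\mathbf U\,\#\big),\qquad\beta^-=c_n\wedge\big((\chi\wedge\neg a)\,\mathbf U\,\#\big),\qquad\varphi=\neg\beta^-\,\mathbf U\,\beta^+.$$

The truth of $\beta^\pm$ depends only on the word read before the next $\#$. Let $W^\pm$ be the set of words that make it true. As $\chi$ does not distinguish $a$ from $b$, the set $W^-$ is obtained from $W^+$ by replacing $a$ with $b$.

The set $W^+$ is nonempty. Put $z_0=a$ and $z_k=c_kz_0z_1\cdots z_{k-1}$. In $z_n$, every $c_k$ is followed by $z_0\cdots z_{k-1}$. So $\chi$ holds at every position, and $z_n\in W^+$.

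*Claim.* Let position $v$ have rank $k\le n$, let $v'$ be the first later position of rank greater than $k$, and suppose that $\chi$ holds throughout $[v,v')$. Then $[v,v')$ contains at least $g(k)$ positions of rank 0, where $g(0)=1$ and $g(k)=2^{k-1}$ for $k\ge1$.

The case $k=0$ is clear. For $k\ge1$, we may move $v$ to the last position of rank $k$ before $v'$. All ranks in $(v,v')$ are then less than $k$. For $j<k$, let $v_j$ be the first position of rank $j$ after $v$. By $\chi$, it exists and precedes $v'$, and all ranks in $(v,v_j)$ are less than $j$.

Put $v_k=v'$. Then $v_0<\dots<v_k$, and $v_{j+1}$ is the first position after $v_j$ of rank greater than $j$. By induction, the disjoint intervals $[v_j,v_{j+1})$ together contain at least $\sum_{j<k}g(j)=g(k)$ positions of rank 0. This proves the claim.

Every word of $W^+$ thus has at least $r=2^{m-4}$ occurrences of $a$. By Lemma 6, $(\beta^+,\beta^-)$ is a source of width 1 and strength $r$, and $\varphi$ is its race. Take $\Theta=1/r$. Since $\rho\ge e^{2\theta}$ for $\theta\ge0$, the odds of $\varphi$ are at least $e^2$ at $\Theta$ and at most $e^{-2}$ at $-\Theta$. Lemma 2 with $k=m$ concludes. □

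### 7.3 One exponential per level

**Lemma 7.** *A source of depth $j$, width $K\ge5$ and strength 1 yields a source of depth at most $j+1$, width $2^K$ and strength 1. The construction adds no $\mathbf X$.*

*Proof.* Let $Y$ be the i.i.d. sequence of the given source and $\Sigma$ its set of labels. Put $a=(1,+)$, $b=(1,-)$ and $\#=(2,+)$. For each set $T$ of $K-1$ of the other $2K-3$ labels, let $W_T^+$ consist of the words whose set of letters is exactly $T\cup\{a\}$. No set $T$ contains another, so Lemma 6 applies with $r=1$.

The number of sets $T$ is $\binom{2K-3}{K-1}$. It equals 35 for $K=5$ and at least doubles when $K$ increases by one, so it is at least $2^K$.

It remains to define the new labels on the run. For $B=T\cup\{a\}$ or $B=T\cup\{b\}$, take
$$\bigwedge_{z\in B}(\neg\lambda_\#\,\mathbf U\,\lambda_z)\ \wedge\bigwedge_{z\in\Sigma\setminus(B\cup\{\#\})}\neg(\neg\lambda_\#\,\mathbf U\,\lambda_z).\tag{4}$$
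For a position $v$ of the run, let $\iota(v)$ be the index of the term of $Y$ carried by the first labelled position at or after $v$. Formula (4) holds at $v$ iff $B$ is the set of letters of $Y_{\iota(v)}Y_{\iota(v)+1}\cdots$ before the first $\#$. So $v$ receives the label that Lemma 6 gives to $\iota(v)$. The map $\iota$ is nondecreasing and onto, with finite fibres. The new labels of the run are therefore a stuttering of the new labels of $Y$. □

*Proof of Theorem 6(1).* In the tilted clique, let $\#=s_0$ be distinct from $a$ and $b$. Let $C=S\setminus\{a,b,\#\}$, which has $F=(m-3)!$ orderings. Call *features* the formulas $a$, $b$ and $o_\pi$, for these orderings $\pi$.

For each set $T$ of $F/2$ features $o_\pi$, let $W_T^+$ consist of the $\#$-free words $w$ such that the features holding at some position of $w\#$ are exactly those of $T\cup\{a\}$. This set contains the concatenation of the words $a\pi$ for $o_\pi\in T$. Every feature of a suffix is a feature of the whole word, so Lemma 6 applies with $r=1$.

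The formulas $o_\pi$ do not distinguish $a$ from $b$, so $W_T^-$ corresponds to the feature set $T\cup\{b\}$. The labels are defined as in (4), with the features in place of the $\lambda_z$ and $\#$ in place of $\lambda_\#$. We obtain a source of depth two and width
$$\binom F{F/2}\ge2^{F/2}\ge2^{(m-4)!}.$$
Apply Lemma 7 a total of $d-3$ times, then Lemma 5. □

*Proof of Theorem 6(2).* Let the state $i$ have distinct successors $x,y$, and tilt only these two transitions. Put $\zeta_x=i\wedge\mathbf Xx$, $\zeta_y=i\wedge\mathbf Xy$ and $\zeta=\zeta_x\vee\zeta_y$. The positions satisfying $\zeta$ spell an infinite i.i.d. word over $\{x,y\}$, with letter probabilities $p=(1+\theta)/2$ and $q=1-p$.

For a letter $z$ and a nonempty word $w$, let
$$\langle z\rangle=\zeta_z,\qquad\langle zw\rangle=\zeta_z\wedge\mathbf X(\neg\zeta\,\mathbf U\,\langle w\rangle).$$
The formula $\langle w\rangle$ has depth $2|w|-1$ and marks the occurrences of $w$.

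Cut the i.i.d. word in the middle of every factor $yx$. After the first cut the blocks are i.i.d., and the block $x^ky^l$, with $k,l\ge1$, has probability $p^kq^l$. The formula $\langle yBx\rangle$ marks the position just before each block equal to $B$. Hence
$$\lambda_{(k,+)}=\langle y\,x^{k+1}y\,x\rangle,\qquad\lambda_{(k,-)}=\langle y\,xy^{k+1}\,x\rangle\qquad(1\le k\le5)$$
is a source whose $k$-th ratio is $\rho^k$. It has depth 17, width 5 and strength 1. Apply Lemma 7 a total of $d-18$ times, then Lemma 5. □

### 7.4 Proof of Theorem 1

For $d\ge3$, the lower bound is Theorem 6(1). For $d=2$, it is Theorem 4 with $u=(m-2)!$, since $u\ge8m^2$ and $u/m\ge(m-4)!$ when $m\ge8$.

For $d=2$, Lemma 1 and Theorem 3 give a cost $O(m^9N_1H)=O((m+10)!\,H)$.

Let $d\ge3$. We have $5\Lambda_1\le N_1$. Moreover, $5\Lambda_j\le N_j$ implies $\Lambda_{j+1}\le N_j^3$ and then $5\Lambda_{j+1}\le N_{j+1}$. So $\Lambda_d\le N_{d-1}^3$, and Lemma 1 with Theorem 2 gives a cost $O(N_{d-1}^{11}H)$.

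For $j\ge1$ we have $\log_2N_{j+1}\le2N_j\log_2N_j$. Since $\log_2N_1\le m^2$, it follows that
$$11\log_2N_2\le66\,m^3\,m!\le(m+10)!\qquad\text{and}\qquad11\log_2N_{j+1}\le22N_j^2\le N_j^{11}.$$
By induction, $N_{d-1}^{11}\le\exp_{d-2}((m+10)!)$. □

## 8 Discussion

The separations are visible on small systems. System 3 of [3] is the uniform clique on 30 states. Table 1 compares the figure reported there with our lower bounds. These are worst-case bounds over chains whose entries all differ from $1/30$ by less than $10^{-9}$.

| Properties | Observed transitions | Origin |
|---|---|---|
| Path formulas of CTL | 8,404 on average | experiment in [3] |
| One formula of depth three, with 381 distinct untils | more than $4\cdot10^{16}$ | Theorem 5 |
| All formulas of depth two | more than $10^{27}$ | Theorem 4 |
| All formulas of depth three | more than $2^{26!}/7$ | Theorem 6 |

*Table 1: The clique on 30 states, with $\varepsilon=0.1$ and $\delta=0.05$.*

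In [3], large sample sizes come from poor conditioning or from rare states. In the tilted clique, successive states are independent and nearly uniform, so the difficulty comes from the formula alone. Our lower bounds concern the estimation of one probability, and therefore also apply to statistical model checking of an unknown chain.

The results have three limitations.

- The formulas of Theorem 6 are very large. Theorems 3 and 5 are the statements relevant to formulas of polynomial size.
- Lemma 1 waits for every transition, so outside $\mathcal C_m$ its total cost depends on the rarest one. It needs no prior bound on that probability, and Example 1 shows that some such dependence is unavoidable.
- We have not optimized polynomial factors in $m$. This leaves the gap between $(m-4)!$ and $(m+10)!$ in Theorem 1.

## 9 Conclusion

For chains with known support, the global PAC bounds of [3] extend to every fixed temporal depth. On dense chains, a cost polynomial in the number of states and the size of the formulas is achievable at depth two and impossible at depth three. Without a bound on the size, the cost on these chains is factorial at depth two and gains one exponential at each further level. The impossibility of learning for all of LTL is the limit of this hierarchy.
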